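# A Dictator Theorem for Binary State Symmetric Channels with and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary State Symmetric Channel (BSSC) acts as one of two binary symmetric channels, according to whether the input agrees with the previous output. Its capacity is not increased by feedback. We replace the previous output by an arbitrary Boolean function $f$ of finitely many previous outputs, and ask for which $f$ this property survives. We assume positive transition probabilities and no transmission cost. At every point of an explicit region of channel parameters, the property survives if and only if $f$ is constant or is a single past output up to sign. For every other $f$, in the noisy and weak memory range, the Fourier degree of $f$ determines where feedback starts to help, up to constant factors that depend only on the degree. We also derive the exact leading term of the feedback gain in the very noisy limit, and the infimum over all $f$ of the capacity without feedback.

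## I. Introduction

Feedback does not increase the capacity of discrete memoryless channels [2], or of channels with modulo-additive noise [3]. For channels with memory on the previous outputs, feedback capacity is well understood; see Chen and Berger [4] for unit memory, and Stavrou, Charalambous and Kourtellaris [5] for longer memory. Much less is known about the capacity of these channels without feedback.

Permuter, Asnani and Weissman [6] proved that feedback does not increase the capacity of the binary Previous Output is the STate channel POST$(a,b)$. They also showed that it can increase the capacity of other POST channels. Kourtellaris and Charalambous [1] represented POST$(a,b)$ as the BSSC$(\alpha,\beta)$. In this representation the state $s_i=a_i\oplus b_{i-1}$ selects a binary symmetric channel with crossover probability $1-\alpha$ or $1-\beta$.

Recently, Zhang, Chen and Wang [7] showed that feedback is also useless for all POST channels sufficiently close to a surjective memoryless channel. Their theorem requires unit memory and an input alphabet at least as large as the output alphabet, so it does not cover binary channels with longer memory.

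The representation in [1] suggests a question. The state can equally be defined by
$$s_i=a_i\oplus f(b_{i-1},\dots,b_{i-k})$$
for any Boolean function $f$, which we call the *state rule*. All these channels are state symmetric, and they all have the same feedback capacity. Is feedback useless because of the state symmetry, or because of the particular rule $f=b_{i-1}$?

We show that the particular rule is responsible. Let $\alpha,\beta\in(0,1)$, $u=|\alpha+\beta-1|>0$ and $v=|\alpha-\beta|$. Call $f$ a *dictator* if it equals one of its arguments or the complement of one. The main results, all without transmission cost, are the following.

1. If $u\le v(1-v^2)/7$, then feedback fails to increase capacity exactly when $f$ is constant or a dictator (Theorem 1). Thus a single parameter pair, such as $(\alpha,\beta)=(0.8,0.25)$, separates these rules from all other rules of all memory lengths.
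2. If $f$ has Fourier degree $q\ge2$, $u\le1/4$ and $v\le1/2$, then feedback is useless for $v\le\theta_qu^{q-1}$ and useful for $v\ge\Theta_qu^{q-1}$. The positive constants $\theta_q,\Theta_q$ do not depend on the memory length (Theorem 2).
3. For fixed $f$ and $v$, the feedback gain divided by $u^4$ converges as $u\to0$, and we identify the limit (Theorem 3). If subsequently $v\to0$, the gain, as a fraction of the gap between feedback capacity and the rate of uniform inputs, tends to the Fourier weight of $f$ above degree one (Corollary 1).
4. The infimum over all rules of the capacity without feedback is the rate of independent uniform inputs (Theorem 4).

The idea of inverting the channel matrix and testing the result for nonnegativity comes from [6], and is also used in [7]. We connect this test to the Fourier structure of $f$. The "if" part of Theorem 1 follows at once from [2] and [6]; the new part is its converse.

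## II. Problem Formulation

In this section we define the channels and collect the published results that are used later. Logarithms are natural, and binary symbols are written as $\pm1$.

### A. The BSSC with a State Rule

**Definition 1.** (BSSC with state rule $f$)
Let $f:\{\pm1\}^k\to\{\pm1\}$ and $\sigma_i=f(b_{i-1},\dots,b_{i-k})$. The channel BSSC$_f(\alpha,\beta)$ outputs $b_i=a_i$ with probability $\alpha$ if $a_i=\sigma_i$, and with probability $\beta$ if $a_i\ne\sigma_i$. Equivalently,
$$W_x(b^n|a^n)=\prod_{i=1}^n\frac{1+b_i(ua_i+v\sigma_i)}2,\qquad u=\alpha+\beta-1,\quad v=\alpha-\beta,\tag{II.1}$$
where $x=(b_0,\dots,b_{1-k})$ is the initial state, known at both ends.

We take $\alpha,\beta\in(0,1)$, that is, $|u|+|v|<1$. Negating the input changes the sign of $u$, and negating $f$ changes the sign of $v$. If $u=0$ the capacity is zero. We therefore assume throughout that $u>0$ and $v\ge0$, and we write
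$$w=1-v^2 .$$

Every transition probability is at least $\epsilon=(1-u-v)/2>0$, so the channel is indecomposable. By [8, Secs. 4.6 and 5.9], its capacity without feedback is
$$C^{nfb}=\lim_{n\to\infty}\frac1n\max_{P_{A^n}}I(A^n;B^n),$$
and does not depend on $x$. The capacity with feedback is denoted by $C^{fb}$, and $C^{fb}-C^{nfb}$ is the *feedback gain*.

The rule $f(z)=z_1$ gives the BSSC of [1]. For this rule we use the following result.

**(F1)** [6, Sec. V] If $f(z)=z_1$, then $C^{nfb}=C^{fb}$ for all $\alpha,\beta$.

### B. The Fourier Degree of a Rule

Write $f(z)=\sum_S\hat f(S)\prod_{j\in S}z_j$. The *degree* of $f$ is the largest $|S|$ with $\hat f(S)\neq0$. A lag $j$ is *relevant* if $f$ depends on $z_j$. The dictators are the functions $\pm z_j$.

**(F2)** [9], [10, Chs. 1 and 3] A Boolean function of degree $q\ge1$ has at most $q2^{q-1}$ relevant variables, and its Fourier coefficients are integer multiples of $2^{1-q}$.

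Since $\sum_S\hat f(S)^2=1$, (F2) implies $\sum_S|\hat f(S)|\le2^{q-1}$.

## III. Explicit Expression of Capacity with Feedback

In this section we record the feedback capacity and express the feedback gain as a divergence rate.

Let $h(t)$ be the entropy of a $\pm1$ variable with mean $t$, and let $d(t\|t')$ be the divergence between two such variables with means $t$ and $t'$. Define
$$I(t)=h(v+ut)-\tfrac{1+t}2h(v+u)-\tfrac{1-t}2h(v-u),$$
and define $\rho$ and $c$ by
$$\operatorname{artanh}\rho=\frac1{2u}\int_{v-u}^{v+u}\operatorname{artanh}t\,dt,\qquad \rho=v+uc .\tag{III.1}$$
By the mean value theorem, $|c|<1$. Let $Q_x$ be the law of the output process that starts from $x$ and in which $B_i$ has conditional mean $\rho\sigma_i$ given the past.

**Lemma 1.** (Feedback capacity and feedback gain)
For every rule $f$ we have $C^{fb}=I(c)$, and for every $x$,
$$C^{fb}-C^{nfb}=\lim_{n\to\infty}\frac1n\min_{P_{A^n}}D(P_{B^n}\|Q_x).\tag{III.2}$$
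Moreover, with $m_i=\mathbf E[A_i|B^{i-1}]$,
$$D(P_{B^n}\|Q_x)=\sum_{i=1}^n\mathbf E\,d(v\sigma_i+um_i\,\|\,v\sigma_i+uc\sigma_i).\tag{III.3}$$

*Proof.* With feedback, both ends know $\sigma_i$. In the variables $\sigma_ia_i$ and $\sigma_ib_i$ the channel is memoryless, with output means $v\pm u$. By [2], $C^{fb}=\max_tI(t)$. The function $I$ is concave, and since $h'=-\operatorname{artanh}$, equation (III.1) says that $I'(c)=0$. Hence $C^{fb}=I(c)$.

From $d(t\|\rho)=h(\rho)+h'(\rho)(t-\rho)-h(t)$ and (III.1) we get $d(v+u\|\rho)=d(v-u\|\rho)=I(c)$. The chain rule then gives $D(W_x(\cdot|a^n)\|Q_x)=nC^{fb}$ for every $a^n$. Therefore
$$I(A^n;B^n)=nC^{fb}-D(P_{B^n}\|Q_x),$$
which proves (III.2). Equation (III.3) is the chain rule for divergence. ∎

The value $I(c)$ is the one obtained in [1], [6]. In the notation of [1], $\kappa^*=(1+c)/2$ and $\lambda^*=(1+\rho)/2$.

**Lemma 2.** (Size of the optimal correlation)
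If $u\le(1-v)/2$, then
$$(1-\rho^2)\frac{uv}{3w^2}\le c\le\frac{4uv}{9w}.\tag{III.4}$$
For fixed $v$ and $u\to0$, we have $c=uv/(3w)+O(u^3)$. If $u\le1/4$ and $v\le1/2$, then
$$uv/5\le c\le uv,\qquad 0\le\rho\le2v.\tag{III.5}$$

*Proof.* Put $y_1=(1-v)^{-2}$ and $y_2=(1+v)^{-2}$, so that $y_1-y_2=4v/w^2$. Expanding the integrand of (III.1) about $v$ gives
$$T:=\operatorname{artanh}\rho-\operatorname{artanh}v=\sum_{j\ge1}\frac{u^{2j}(y_1^j-y_2^j)}{4j(2j+1)}.$$
All terms are nonnegative, and the first is $u^2v/(3w^2)$. Since $y_1^j-y_2^j\le jy_1^{j-1}(y_1-y_2)$ and $u^2y_1\le1/4$, the $j$th term is at most $4^{1-j}$ times the first.

Thus $\rho\ge v$, and the mean value theorem gives $(1-\rho^2)T\le uc\le wT$. This proves (III.4) and the expansion of $c$.

If $u\le1/4$ and $v\le1/2$, then $w\ge3/4$. Hence $c\le uv$, $\rho\le17v/16$ and $1-\rho^2\ge3/5$, and (III.5) follows. ∎

## IV. State Rules for Which Feedback Does Not Increase Capacity

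### A. A Positivity Test

Let $\mathbf E_x$ denote expectation under $Q_x$. Define
$$\eta_i=B_i-v\sigma_i,\qquad p_x(a^n)=2^{-n}\,\mathbf E_x\prod_{i=1}^n\Big(1+\frac{a_i\eta_i}u\Big).$$
The sufficiency part of the next lemma is the argument of [6].

**Lemma 3.** (Positivity test)
We have $C^{nfb}=C^{fb}$ if and only if $p_x(a^n)\ge0$ for all $x$, $n$ and $a^n$. In that case, for every $x$ and every finite set $S$ of positive times,
$$\Big|\mathbf E_x\prod_{i\in S}\eta_i\Big|\le u^{|S|}.\tag{IV.1}$$

*Proof.* Let $V_x(a^n|b^n)=\prod_i\frac12(1+a_i\eta_i/u)$, where $\eta_i$ is computed from $b^n$. For a second sequence $b'^n$, with rule values $\sigma_i'$,
$$\sum_{a^n}W_x(b'^n|a^n)V_x(a^n|b^n)=\prod_{i=1}^n\frac{1+b_i'(b_i-v\sigma_i+v\sigma_i')}2 .$$
If $b'^n=b^n$, every factor equals one. Otherwise the factor at the first disagreement is zero. Hence $V_x$ is the inverse of the square matrix $W_x$, and $p_x=V_xQ_x$ is the only real vector with $W_xp_x=Q_x$.

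The entries of $p_x$ sum to one. If they are always nonnegative, then $p_x$ is an input distribution, and the gain vanishes by (III.2). Under this distribution $\prod_{i\in S}A_i$ has mean $u^{-|S|}\mathbf E_x\prod_{i\in S}\eta_i$, which proves (IV.1).

Conversely, suppose that $p_x$ has a negative entry at length $L$. By compactness, $\delta=\min_PD(W_xP\|Q_x)>0$, where $P$ ranges over input distributions of length $L$.

Take any input without feedback and any $j\ge k$. With probability at least $\epsilon^k$, the last $k$ symbols of $B^j$ form the state $x$. Given such a value of $B^j$, the next $L$ outputs have law $W_xP$, where $P$ is the conditional law of the next $L$ inputs. Applying the chain rule over consecutive blocks of length $k+L$ shows that the divergence in (III.2) is at least $\lfloor n/(k+L)\rfloor\epsilon^k\delta$. So the gain is positive. ∎

We shall use three identities under $Q_x$. With $\gamma=1-v\rho$,
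$$\mathbf E_x[\eta_i|B^{i-1}]=uc\sigma_i,\qquad \mathbf E_x[\eta_iB_i|B^{i-1}]=\gamma,\qquad \mathbf E_x\big[|\eta_i|\,\big|\,B^{i-1}\big]=\gamma.\tag{IV.2}$$

### B. The Dictator Theorem

**Theorem 1.** (Classification of state rules)
Suppose that
$$0<u\le\frac{v(1-v^2)}7.\tag{IV.3}$$
Then, for every $k$ and every rule $f$ of memory $k$, we have $C^{nfb}=C^{fb}$ if and only if $f$ is constant or a dictator. Consequently, the constants and the dictators are the only rules for which $C^{nfb}=C^{fb}$ for all $\alpha,\beta$.

*Proof.* A constant rule gives a memoryless channel. The rule $z_\ell$ gives $\ell$ interleaved independent copies of BSSC$(\alpha,\beta)$, and the rule $-z_\ell$ gives $\ell$ such copies of BSSC$(\beta,\alpha)$. By [2] and (F1), feedback is useless for these rules at all parameters.

Now let $f$ be any other rule. We exhibit three times and an initial state that violate (IV.1).

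Let $\ell$ be the smallest relevant lag of $f$, and write
$$f=f_0+z_\ell f_1,$$
where $f_0$ and $f_1$ depend only on lags larger than $\ell$. Since $f$ is Boolean, $f_1$ takes values in $\{0,\pm1\}$ and $|f_0|+|f_1|=1$. The function $f_1$ is not identically zero, because $\ell$ is relevant. It is not a nonzero constant, because then $f=\pm z_\ell$.

So $f_1$ has a smallest relevant lag $\ell'>\ell$. Write
$$f_1=f_{10}+z_{\ell'}f_{11},$$
where $f_{10}$ and $f_{11}$ depend only on lags larger than $\ell'$. Then $|f_{10}|+|f_{11}|\le1$, and $|f_{11}|\ge1/2$ at some point.

Put $n=\ell'+1$ and $j=n-\ell$, so that $1<j<n$. In $\sigma_n$, the variable $z_\ell$ is $B_j$, the variable $z_{\ell'}$ is $B_1$, and all larger lags belong to the initial state. Choose $x$ so that $|f_{11}|\ge1/2$, and hence $|f_{10}|\le1/2$. Applying (IV.2) at times $n$, $j$ and $1$ in turn gives
$$\begin{aligned}
\mathbf E_x[\eta_1\eta_j\eta_n]&=uc\,\mathbf E_x[\eta_1\eta_j(f_0+B_jf_1)]\\
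&=uc\,\mathbf E_x[\eta_1(uc\,\sigma_jf_0+\gamma f_1)]\\
&=uc\big(uc\,\mathbf E_x[\eta_1\sigma_jf_0]+\gamma uc\,\sigma_1f_{10}+\gamma^2f_{11}\big).
\end{aligned}$$
Condition (IV.3) implies $u\le(1-v)/2$, so Lemma 2 applies and $c>0$. Since $|\mathbf E_x[\eta_1\sigma_jf_0]|\le\gamma$, we obtain
$$|\mathbf E_x[\eta_1\eta_j\eta_n]|\ge\tfrac12uc\,\gamma(\gamma-3uc).\tag{IV.4}$$

By (III.4) and (IV.3), $uc\le4v^3w/441\le w/100$. Therefore
$$\gamma=w-vuc\ge0.99w,\qquad\gamma-3uc\ge0.96w,\qquad1-\rho^2=w-uc(\rho+v)\ge0.98w .$$
The last inequality and (III.4) give $c\ge0.98uv/(3w)$. The right side of (IV.4) is thus at least $0.155\,u^2vw$. This exceeds $u^3$, because $vw\ge7u$. By Lemma 3, $C^{nfb}<C^{fb}$. ∎

**Remark 1.** Under (IV.3), an input that reproduced the optimal output law would need three binary symbols whose product has a mean larger than one in absolute value. The proof involves only two lags of $f$, which is why the region does not depend on $k$.

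### C. The Degree Determines the Boundary

Next we consider weaker memory, where other rules can also make feedback useless.

**Theorem 2.** (Boundary of the region where feedback helps)
For each $q\ge2$ there are constants $\theta_q,\Theta_q>0$ with the following property. Let $f$ be a rule of degree $q$ and of any memory length, and let $0<u\le1/4$ and $0\le v\le1/2$.

**(a)** If $v\le\theta_qu^{q-1}$, then $C^{nfb}=C^{fb}$.

**(b)** If $v\ge\Theta_qu^{q-1}$, then $C^{nfb}<C^{fb}$.

*Proof.* Let $M=q2^{q-1}$ be the bound in (F2) on the number of relevant lags, and let $\Delta=(M+1)^2$.

**(a)** Fix $x$ and $a^n$. We write $p_x(a^n)$ as a polymer partition function, and prove that it is positive by the standard inductive argument of Dobrushin; see [11].

Direct multiplication gives
$$(1+\rho b_i\sigma_i)\Big(1+\frac{a_i\eta_i}u\Big)=\Big(1+\frac\gamma ua_ib_i\Big)+\sigma_i(ca_i+\rho b_i).$$
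Consequently $2^np_x(a^n)=\sum_{J\subseteq\{1,\dots,n\}}\omega(J)$, where
$$\omega(J)=2^{-n}\sum_{b^n}\ \prod_{i\in J}\sigma_i(ca_i+\rho b_i)\prod_{j\notin J}\Big(1+\frac\gamma ua_jb_j\Big).$$

Let $N_i$ consist of $i$ and the positive times $i-j$ with $j$ relevant. Join two distinct times $i,i'$ if $N_i$ and $N_{i'}$ intersect. Every closed neighbourhood in this graph has at most $\Delta$ vertices. Each factor $1+\gamma a_jb_j/u$ has average one. Hence $\omega(\emptyset)=1$, and $\omega(J)$ is the product of the weights of the connected components of $J$.

To bound $\omega(J)$, expand $\prod_{i\in J}\sigma_i$ into monomials $\prod_{j\in U}b_j$ with $U\subseteq\{1,\dots,n\}$. These have $|U|\le q|J|$, and their coefficients have absolute sum at most $2^{(q-1)|J|}$. For one monomial, the average over $b^n$ factorizes:

- a time $j\in J\cap U$ contributes $\rho$;
- a time $j\in J\setminus U$ contributes $ca_j$;
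- a time $j\in U\setminus J$ contributes $\gamma a_j/u$;
- every other time contributes $1$.

Let $t=|J\cap U|$. By (III.5) and $0<\gamma\le1$, the absolute value of this product is at most
$$(2v)^t(uv)^{|J|-t}u^{t-|U|}\le(2v)^{|J|}u^{|J|-|U|}\le(2vu^{1-q})^{|J|}.$$
Thus $|\omega(J)|\le\zeta^{|J|}$, where $\zeta=2^qvu^{1-q}$. Choose $\theta_q=(3\cdot2^{q+\Delta}\Delta^2)^{-1}$, so that $2^\Delta\Delta^2\zeta\le1/3$.

Put $Z(\Lambda)=\sum_{J\subseteq\Lambda}\omega(J)$, so that $Z(\emptyset)=1$. We show by induction on $|\Lambda|$ that
$$Z(\Lambda)\ge\tfrac12Z(\Lambda\setminus\{i\})>0\qquad\text{for all }i\in\Lambda .$$
Sorting the sets $J$ by the component $\Gamma$ that contains $i$ gives
$$Z(\Lambda)=Z(\Lambda\setminus\{i\})+\sum_{\Gamma}\omega(\Gamma)Z(\Lambda\setminus\overline\Gamma).$$
Here $\Gamma$ runs over the connected subsets of $\Lambda$ containing $i$, and $\overline\Gamma$ is the closed neighbourhood of $\Gamma$. Since $|\overline\Gamma|\le\Delta|\Gamma|$, the induction hypothesis gives
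$$0<Z(\Lambda\setminus\overline\Gamma)\le2^{\Delta|\Gamma|}Z(\Lambda\setminus\{i\}).$$
There are at most $\Delta^{2s}$ sets $\Gamma$ of size $s$, because each is traced out by a walk around a spanning tree. The sum over $\Gamma$ is therefore at most $\sum_{s\ge1}3^{-s}Z(\Lambda\setminus\{i\})=\frac12Z(\Lambda\setminus\{i\})$ in absolute value. This completes the induction. So $p_x(a^n)>0$, and Lemma 3 gives (a).

**(b)** Put $v_0=2^{-q}/(2^q+2M)$ and $\Theta_q=(10/v_0)^{q-1}$. The hypothesis forces $u\le v_0/10$. If $v>v_0$, then $u\le v/10\le vw/7$, and Theorem 1 applies.

Suppose then that $v\le v_0$. Choose $S$ with $|S|=q$ and $|\hat f(S)|\ge2^{1-q}$, and put $n=k+1$. Under $Q_x$, each output has conditional mean at most $\rho\le2v$ in absolute value, given any set of earlier outputs. By sequential coupling, the outputs on which $\sigma_n$ depends are within total variation $Mv$ of independent uniform bits. Also,
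$$\Big|\prod_{j\in S}\eta_{n-j}-\prod_{j\in S}B_{n-j}\Big|\le(1+v)^q-1\le2^qv .$$
It follows that
$$\Big|\mathbf E_x\Big[\sigma_n\prod_{j\in S}\eta_{n-j}\Big]-\hat f(S)\Big|\le(2^q+2M)v\le2^{-q}.$$
By (IV.2), (III.5) and $\Theta_q>5\cdot2^q$,
$$\Big|\mathbf E_x\Big[\eta_n\prod_{j\in S}\eta_{n-j}\Big]\Big|\ge2^{-q}uc\ge\frac{u^2v}{5\cdot2^q}>u^{q+1}.$$
This violates (IV.1). ∎

**Remark 2.** The case $q=2$ of part (a) shows that, near $\alpha=\beta=1/2$, condition (IV.3) is optimal up to the constant factor. No attempt was made to optimize the constants.

## V. Explicit Expressions of the Feedback Gain

### A. The Very Noisy Limit

In this subsection $f$ and $v\in(0,1)$ are fixed, and $u\to0$.

Let $\overline{\mathbf E}$ denote expectation for the stationary two-sided output process of the channel with $u=0$. In this process $B_i$ has conditional mean $v\sigma_i$. The $\eta_i$ are therefore martingale differences with conditional variance $w$. Define
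$$\mu=\overline{\mathbf E}\sigma_0,\qquad g_j=\frac1w\overline{\mathbf E}[\sigma_0\eta_{-j}],\qquad N=1-\mu^2-w\sum_{j\ge1}g_j^2 .$$
Thus $\mu+\sum_jg_j\eta_{-j}$ is the best affine approximation of $\sigma_0$ by the $\eta_{-j}$, and $N$ is its mean square error.

Let $\mathcal R$ be the set of correlation sequences $(\mathbf E A_0A_j)_{j\ge1}$ of stationary $\pm1$ processes; such sequences are studied in [12]. This set is convex, and it is compact under pointwise convergence.

**Lemma 4.** (Linear response)
Let $\psi_i=\psi(B_{i-1},\dots,B_{i-K})$ with $K\ge k$, extending the initial state arbitrarily to the left. Then $\overline{\mathbf E}[\psi_0\eta_{-j}]$ decays geometrically in $j$. For inputs without feedback and $i\le n$,
$$\mathbf E[\psi_i|A^n]=\overline{\mathbf E}\psi_0+\frac uw\sum_{j=1}^{i-1}A_{i-j}\overline{\mathbf E}[\psi_0\eta_{-j}]+O(u^2)+o_i(1).\tag{V.1}$$
Here $o_i(1)\to0$ as $i\to\infty$, and both error terms are uniform in $n$ and $A^n$.

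*Proof.* For $t<i$, let $\Phi_t$ be the conditional expectation of $\psi_i$ under $\overline{\mathbf E}$, given the outputs up to time $t$. It is a function of the last $K$ of these outputs. The chain of the last $K$ outputs has a positive $K$-step transition matrix. Hence $\Phi_t-\overline{\mathbf E}\psi_0=O(\|\psi\|_\infty\lambda^{i-t})$ for some $\lambda<1$.

We have $\Phi_t-\Phi_{t-1}=Y_t\eta_t$, where $Y_t$ is half the difference between the values of $\Phi_t$ at $B_t=1$ and $B_t=-1$. So $Y_t$ depends on at most $K$ outputs preceding time $t$, and
$$Y_t=O(\|\psi\|_\infty\lambda^{i-t}),\qquad \overline{\mathbf E}Y_t=\overline{\mathbf E}[\psi_i\eta_t]/w .$$
This proves the geometric decay.

On the actual channel, $\mathbf E[\eta_t|A^n,B^{t-1}]=uA_t$. Since $\Phi_{i-1}=\psi_i$,
$$\mathbf E[\psi_i|A^n]=\Phi_0+u\sum_{t=1}^{i-1}A_t\,\mathbf E[Y_t|A^n].\tag{V.2}$$
In particular, $\mathbf E[\psi_i|A^n]=\overline{\mathbf E}\psi_0+O(\|\psi\|_\infty(u+\lambda^i))$. Applying this last estimate to $Y_t$ gives
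$$\mathbf E[Y_t|A^n]=\overline{\mathbf E}Y_t+O(\lambda^{i-t}(u+\lambda^t)).$$
Substitution into (V.2) yields (V.1). ∎

**Theorem 3.** (Leading term of the feedback gain)
For every rule $f$ and every fixed $v\in(0,1)$,
$$\lim_{u\to0}\frac{C^{fb}-C^{nfb}}{u^4}=\frac{v^2N}{18w^3}+\frac1{2w^2}\inf_{r\in\mathcal R}\sum_{j\ge1}\Big(r_j-\frac{vg_j}3\Big)^2.\tag{V.3}$$

*Proof.* Put $s=v/(3w)$, so that $c=us+O(u^3)$ by Lemma 2. Both arguments of $d$ in (III.3) are within $u$ of $v\sigma_i$. By Taylor's theorem, uniformly in $n$ and in the input,
$$D(P_{B^n}\|Q_x)=(1+O(u))\frac{u^2}{2w}\sum_{i=1}^n\mathbf E(c\sigma_i-m_i)^2.\tag{V.4}$$

For $r\in\mathcal R$ and $L\ge0$, define
$$\psi_i^{r,L}=s(\sigma_i-\mu)-\frac1w\sum_{j=1}^Lr_j\eta_{i-j}.$$
This function has mean zero under $\overline{\mathbf E}$. By orthogonality,
$$\lim_{L\to\infty}\overline{\mathbf E}(\psi_0^{r,L})^2=F(r):=s^2N+\frac1w\sum_{j\ge1}\Big(r_j-\frac{vg_j}3\Big)^2,\tag{V.5}$$
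where $F(r)=\infty$ is allowed. The right side of (V.3) equals $\inf_{\mathcal R}F/(2w)$.

*Lower bound.* For each $u$, take minimizing inputs in (III.2). Pass to a subsequence of lengths $n$ along which $\frac1n\sum_{j<i\le n}\mathbf E A_iA_{i-j}$ converges for every $j$. The limit $r(u)$ belongs to $\mathcal R$, because weak limits of averages over shifts are stationary.

Now take a sequence $u\to0$ that attains the lower limit of the ratio in (V.3), and along which $r(u)$ converges pointwise to some $r\in\mathcal R$. Fix $L$, and write $\psi=\psi^{r,L}$. We have
$$(c\sigma_i-m_i)^2\ge2u\psi_i(c\sigma_i-m_i)-u^2\psi_i^2,\qquad \mathbf E[m_i\psi_i]=\mathbf E\big[A_i\,\mathbf E[\psi_i|A^n]\big].$$
Apply Lemma 4 to $\psi_i$, $\sigma_i\psi_i$ and $\psi_i^2$, and average over $i$. Let $n\to\infty$, and then $u\to0$. By (V.4) and dominated convergence,
$$\begin{aligned}
2w\liminf_{u\to0}\frac{C^{fb}-C^{nfb}}{u^4}&\ge2s\,\overline{\mathbf E}[\sigma_0\psi_0]-\frac2w\sum_{j\ge1}r_j\overline{\mathbf E}[\psi_0\eta_{-j}]-\overline{\mathbf E}\psi_0^2\\
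&=\overline{\mathbf E}\psi_0^2-2s\sum_{j>L}r_jg_j .
\end{aligned}$$
The $g_j$ are summable and $|r_j|\le1$. So the last expression tends to $F(r)$ as $L\to\infty$.

*Upper bound.* Fix $r\in\mathcal R$ with $F(r)<\infty$. Take a stationary process with correlations $r$, and multiply it by an independent uniform sign, so that its mean is zero.

Transmit independent blocks of length $L$. With probability $us|\mu|$, a block is constant and equal to the sign of $\mu$. Otherwise it is a segment of the chosen process. Within a block, the symbols have mean $us\mu$ and correlations $r_j+O(u)$.

The likelihood of an output factorizes as
$$1+B_t(uA_t+v\sigma_t)=(1+vB_t\sigma_t)(1+uA_t\eta_t/w),$$
and the first factor does not involve the input. Suppose that time $i$ is preceded by $p$ times of its own block. Since the blocks are independent, Bayes' rule gives
$$m_i=\frac{\sum_aP(a)\,a_i\prod_{j=1}^p(1+ua_{i-j}\eta_{i-j}/w)}{\sum_aP(a)\prod_{j=1}^p(1+ua_{i-j}\eta_{i-j}/w)}=us\mu+\frac uw\sum_{j=1}^pr_j\eta_{i-j}+O(u^2),$$
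where $P$ is the law of the block. Hence $c\sigma_i-m_i=u\psi_i^{r,p}+O(u^2)$, with a constant that may depend on $L$. By (V.4) and Lemma 4,
$$2w\limsup_{u\to0}\frac{C^{fb}-C^{nfb}}{u^4}\le\frac1L\sum_{p=0}^{L-1}\overline{\mathbf E}(\psi_0^{r,p})^2 .$$
By (V.5), the right side tends to $F(r)$ as $L\to\infty$. Taking the infimum over $r$ completes the proof. ∎

**Remark 3.** The two terms in (V.3) describe different obstacles. To first order in $u$, an encoder without feedback can track only the linear part of the rule, and the first term is the price of the remainder. The second term appears when the correlations needed to track the linear part are not those of any binary process.

**Example.** Let $f(z)=z_1z_2$. Under $\overline{\mathbf E}$, the variables $\xi_i=B_i\sigma_i$ have mean $v$ and are independent of the past, and $\sigma_0=\xi_{-1}B_{-3}$. It follows that $\mu=0$, $g_1=g_2=0$, $g_3=v$ and $g_{j+3}=v^2g_j$. Hence $N=1/(1+v^2)$.

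The sequence $vg_j/3$ equals $v^{2t}/3$ at $j=3t$ and vanishes elsewhere. It belongs to $\mathcal R$: with probability $1/3$ use three interleaved symmetric Markov chains of correlation $v^2$, and otherwise use independent uniform symbols. Therefore
$$C^{fb}-C^{nfb}=\frac{v^2u^4}{18(1+v^2)(1-v^2)^3}+o(u^4).$$

Independent uniform inputs have $m_i=0$, so they achieve the rate $I(0)=C^{fb}-d(v\|\rho)$ for every rule. The gap $C^{fb}-I(0)$ is thus the natural scale for the gain.

**Corollary 1.** (The gain as a Fourier weight)
For every rule $f$,
$$\lim_{v\to0}\ \lim_{u\to0}\ \frac{C^{fb}-C^{nfb}}{C^{fb}-I(0)}=\sum_{|S|\ge2}\hat f(S)^2 .$$

*Proof.* By Lemma 2, $C^{fb}-I(0)=d(v\|\rho)\sim u^4v^2/(18w^3)$ as $u\to0$.

The set $\mathcal R$ contains the sequence that equals $\pm1/2$ at one lag $j$ and vanishes elsewhere. To obtain it, concatenate independent blocks, each made of $j$ uniform bits followed by a copy of them with the chosen sign, and apply a uniform random shift. Since $\mathcal R$ is convex and contains zero, it contains every sequence with $\sum_j|r_j|\le1/2$.

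The geometric decay of $g_j$ in Lemma 4 is uniform for $v\le1/2$, because the transition probabilities are then at least $1/4$. So the infimum in (V.3) is zero for small $v$, and the inner limit equals $N$.

As $v\to0$, the stationary process converges to independent uniform bits. Hence $\mu\to\hat f(\emptyset)$, $g_j\to\hat f(\{j\})$ for $j\le k$, and $g_j\to0$ for $j>k$. Dominated convergence and Parseval's identity finish the proof. ∎

**Remark 4.** For the majority of three outputs, the limit in Corollary 1 is $1/4$. Friedgut, Kalai and Naor [13] proved that a Boolean function with Fourier weight $\delta$ above degree one differs from a constant or a dictator on an $O(\delta)$ fraction of its inputs. So, in the limit of Corollary 1, feedback is nearly useless only for rules that are nearly constants or dictators.

### B. The Worst State Rules

For all $\alpha,\beta$, the dictators attain the largest possible value of $C^{nfb}$, namely $I(c)$. The next theorem gives the other extreme.

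**Theorem 4.** (Infimum of capacity over state rules)
For all $\alpha,\beta\in(0,1)$, the infimum of $C^{nfb}$ over all rules of finite memory is $I(0)$. More precisely, the rule $f(z)=z_{L+1}z_{L+2}\cdots z_{2L}$ satisfies
$$I(0)\le C^{nfb}\le I(0)+|I'(0)|(u+v)^L .$$

*Proof.* Independent uniform inputs achieve $I(0)$ for every rule.

For any input without feedback, the chain rule and the concavity of $I$ give
$$I(A^n;B^n)=\sum_{i=1}^n\mathbf E\,I(\sigma_im_i)\le nI(0)+I'(0)\sum_{i=1}^n\mathbf E[A_i\sigma_i].$$
Consider the stated rule, and let $i>2L$. Condition on $A^n$ and on the outputs before time $i-2L$. This fixes $\sigma_t$ for $i-2L\le t\le i-L-1$. The $L$ outputs at these times are then independent, with means at most $u+v$ in absolute value, and their product is $\sigma_i$. Hence $|\mathbf E[A_i\sigma_i]|\le(u+v)^L$. Since $u+v<1$, both claims follow. ∎

**Remark 5.** The value $I(0)$ is also the capacity when the $\sigma_i$ are independent uniform bits revealed only to the receiver. A channel of this kind is contrasted with the POST channel in the introduction of [6]. Theorem 4 shows that deterministic state rules come arbitrarily close to it.

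## VI. Conclusions

State symmetry fixes the feedback capacity of the BSSC, but it does not make feedback useless. Among state rules of finite memory, only the constants and the dictators have this property at all parameters, and any one parameter pair in the region (IV.3) rules out all the others. In the noisy, weak memory range, the degree of a rule locates the onset of the feedback gain up to constants, and (V.3) gives the leading term of the gain in the very noisy limit. The exact boundary for a given rule, and the corresponding problem with transmission cost, are not determined here.
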